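\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\alg}{\texttt{MR-GT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Giid}{\Gamma_{\mathrm{iid}}}
\newcommand{\ecc}{\operatorname{ecc}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Optimal Time of Decentralized Non-Convex Training\\
on Every Network of Latencies and Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
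\maketitle

\begin{abstract}
Decentralized training runs on networks whose links differ in latency and bandwidth and whose workers differ in speed and data. Known optimality theorems treat latency or bandwidth alone, and they restrict how an algorithm may compute and compress. We determine the optimal running time for smooth non-convex objectives in high dimension, up to logarithmic factors, on every undirected network and among all randomized algorithms. The network enters through one metric, the time needed to move $d$ bits between two workers, where $d$ is the model dimension. With heterogeneous data, the communication time for finding an $\eps$-stationary point is $L\Delta/\eps^2$ times the \emph{average} of this metric over pairs of workers. With identically distributed data, the optimal time is that of the best ball in the metric. One algorithm, \alg{}, attains both bounds. No combination of momentum, local steps, gradient tracking, asynchrony, compression or network coding improves on it by more than logarithmic factors.
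\end{abstract}

\section{Introduction}

In decentralized learning, $n$ workers train one model by exchanging messages over a network. Many techniques are used to make this fast when the objective is non-convex and the data are heterogeneous. Du and Ni~\cite{du} combine three of them, namely momentum, local steps and gradient tracking, and they point to the lack of a general framework that is provably optimal. Their analysis counts iterations and leaves the cost of communication aside. Behind it lies a basic question: \emph{how fast can a model be trained on a given network?} The existing answers are limited in two ways.

$\bullet$ \textit{They capture one feature of the network at a time.}
Following Scaman et al.~\cite{scaman}, Lu and De Sa~\cite{lu} and Yuan et al.~\cite{yuan} find nearly optimal round complexities for the worst graph with a given diameter or spectral gap. Two works treat each network individually and are the closest to this one. Tyurin and Richt\'arik~\cite{tr} allow arbitrary delays, with any number of vectors in transit. Tyurin~\cite{tyurin} allows arbitrary bandwidths and expresses the optimal time by minimum cuts. These two answers do not determine the optimal time when both constraints are present. Their sum can be too small by a factor of order $d$ (Section~\ref{sec:eval}).

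$\bullet$ \textit{Their lower bounds restrict the algorithm.}
The bounds of \cite{tr,tyurin} concern zero-respecting methods. In \cite{tyurin}, a message must moreover consist of coordinates selected independently of the data, and the extension to all compressors and all algorithms is posed as an open direction. Other bounds prescribe the compressor or its type~\cite{huang,grunt}. The bounds of \cite{tl,ka} allow arbitrary messages, but they grow only logarithmically in $1/\eps$.

We remove both limitations. Our \textbf{main contributions} are as follows.
\begin{itemize}
\item For heterogeneous data, we determine the optimal time for all topologies, latencies, bandwidths and computation speeds (Theorem~\ref{thm:het}). It is governed by the average time to transfer a model between two workers. If the gradient dissimilarity is at most $\zeta$, the fraction of workers that can be left out of this average has order $\eps^2/\zeta^2$.
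\item For IID data, we determine the optimal time in the same generality (Theorem~\ref{thm:iid}). This gives the extension asked for in \cite{tyurin}, with latencies included. Our lower bound loses a factor $\log^3 n$, against $\log^{14}n$ there.
\item We give the algorithm \alg{} (multi-rate gradient tracking), which attains both bounds with messages of finitely many bits.
\item We construct objectives on which progress repeatedly requires a single worker to download nearly $d$ fresh bits. A worker may download from many sources at once, and we prove two lemmas on networks that control this effect.
\end{itemize}

\section{The Transfer-Time Framework}

We first define the model and the metric. We then describe the algorithm and state the two theorems.

\subsection{Notation and Preliminary}

There are $n\ge2$ workers, and the objective is
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}F_i(x,\xi),\qquad x\in\R^d .
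\]
We write $\|\cdot\|$ for the Euclidean or operator norm, $a_+=\max\{a,0\}$ and $\lambda=\lceil\log_2n\rceil$. The letters $c,C$ denote positive absolute constants.

\begin{definition}[Network]
A network is a finite connected undirected multigraph on a node set $V\supseteq[n]$. Nodes outside $[n]$ are relays. Each link $e$ has an integer latency $\ell_e\ge1$ and an integer bandwidth $b_e\ge1$. Each worker has a real computation time $h_i>0$, and $h_{\min}=\min_ih_i$.
\end{definition}

\begin{definition}[Algorithm]
The nodes know the network and the problem parameters, and they share a random seed. At each integer time $s\ge0$, each node writes $b_e$ bits on each incident link $e$, and these arrive at time $s+\ell_e$. Worker $i$ processes one query at a time. A query at $x$, started at any real time $s\ge0$, returns $\nabla F_i(x,\xi)$ for a fresh sample $\xi$ at time $s+h_i$. Every action of a node is an arbitrary measurable function of the seed and of what the node has received so far. At a fixed time $\cT$, the running time, the algorithm outputs a point $\hat x$.
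\end{definition}

The choice $h_i=1/K$ allows $K$ local steps per unit of time. The methods of \cite{du}, with any encoding of their messages, are algorithms in this sense. In the lower bounds, $\hat x$ may depend on the information of all nodes, as the averaged model does. In the upper bounds, one worker outputs it.

\begin{definition}[Transfer time]
For $\phi:V\to\R$ let
\[
\cE(\phi)=\sum_{e=\{u,v\}}b_e\bigl(|\phi(u)-\phi(v)|-\ell_e\bigr)_+ .
\]
Call $\phi$ \emph{admissible} if $\cE(\phi)\le d$. The transfer time between $i$ and $j$ is
\[
\tau(i,j)=\max\{\phi(j)-\phi(i):\phi\text{ admissible}\}.
\]
\end{definition}

This is a metric, and $\tau(i,j)\ge1$ for $i\ne j$. The definition is the dual form of the flow-over-time problem of Ford and Fulkerson~\cite{ff}. It expresses the time needed to move $d$ bits from $i$ to $j$ using all routes together. It is the value of a linear program.

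\subsection{\alg{} Algorithm}

\begin{algorithm}[t]
\DontPrintSemicolon
\LinesNumbered
\SetKwInput{Input}{Input}
\caption{\alg{}. Time is counted in frames.}
\label{alg:main}
\Input{leader $o$; team $S$; weights $\pi_i$, batch sizes $B_i$ and integers $R_i$ for $i\in S$; step size $\eta$; grid width $\nu$; prime $P$; number of steps $M$.}
\For{each tier $\{i\in S:R_i=R\}$ in parallel, starting at frames $0,3R,6R,\dots$}{
In $R$ frames, multicast the current model, rounded to $(\nu/L)\mathbb Z^d$, to the tier.\;
In $R$ frames, each member $i$ computes the mean $g_i$ of $B_i$ stochastic gradients there.\;
In $R$ frames, deliver $\sum_i\operatorname{round}(n\pi_ig_i/\nu)\bmod P$ to the leader.\;
}
Meanwhile the leader keeps $x_s=0$ up to frame $s_1=3\max_iR_i$, and then runs:\;
\For{$s=s_1,\dots,s_1+M-1$}{
Add the latest sums of all tiers modulo $P$, and let $\hat Y\in(-P/2,P/2)^d$ represent the result.\;
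Set $y_s=\nu\hat Y/n$ and $x_{s+1}=x_s-\eta\,y_s/\|y_s\|$, where $0/0=0$.\;
}
\Return a uniformly random one of $x_{s_1},\dots,x_{s_1+M-1}$.
\end{algorithm}

Algorithm~\ref{alg:main} divides the participating workers into tiers by speed and by distance from a leader. Each tier refreshes its share of the gradient at its own rate, and the leader moves along the sum of the latest shares. A slow tier therefore costs only in proportion to its weight. Models and gradients are split over all routes by a linear network code. A frame is a block of logarithmically many time units, long enough for a link to carry $b_e$ symbols for every tier.

Keeping the latest gradient of each component comes from the incremental aggregated gradient method~\cite{iag}, and RelaySum~\cite{relay} uses delays that depend on the distance. Modular quantization appears in \cite{moniqua}. The parameters are chosen in Appendix~\ref{app:upper}.

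\subsection{Theoretical Analysis}

We use the following standard assumptions. All proofs are in the appendices.

\begin{assumption}[Smoothness and initial gap]\label{ass:1}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Noise and heterogeneity]\label{ass:2}
For all $i$ and $x$, the vector $\nabla F_i(x,\xi)$ has mean $\nabla f_i(x)$, and
\[
\E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2 .
\]
The value $\zeta=\infty$ is allowed.
\end{assumption}

An algorithm is \emph{successful} if $\E\|\nabla f(\hat x)\|\le\eps$ on every instance satisfying these assumptions. Let $\cT^*$ be the infimum of the running times of successful algorithms on the given network, and put
\[
N=L\Delta/\eps^2 .
\]
Each lower bound below has the form $N\Gamma$ divided by logarithms. It is proved under the dimension condition
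\begin{equation}\label{eq:dim}
d\ \ge\ CN\log\bigl(nN(1+\Gamma/h_{\min})\bigr)
\end{equation}
with the same $\Gamma$. Up to logarithms, this is also the regime of \cite{tyurin}. The upper bounds hold in every dimension.

\subsubsection{Optimal Time for Heterogeneous Data}

For a non-empty set $S\subseteq[n]$ and $0\le\delta\le1/2$, define
\[
\Gamma(S)=\frac1{|S|^2}\sum_{i,j\in S}\tau(i,j)+\frac1{|S|}\sum_{i\in S}h_i
+\frac{\sigma^2}{|S|\eps^2}\Bigl(\frac1{|S|}\sum_{i\in S}\sqrt{h_i}\Bigr)^2,
\qquad
\Gamma_\delta=\min_{|S|\ge(1-\delta)n}\Gamma(S).
\]

\begin{theorem}\label{thm:het}
There are absolute constants $c,C>0$ such that, on every network, if $N\ge Cn$, $\zeta\ge C\eps$ and \eqref{eq:dim} holds, then
\[
\frac{c}{\lambda^2}\,N\,\Gamma_{C\eps^2/\zeta^2}\ \le\ \cT^*\ \le\ C\lambda\log(ndN)\,N\,\Gamma_{c\eps^2/\zeta^2}.
\]
In particular, if $\zeta^2>Cn\eps^2$, which includes arbitrary heterogeneity, then up to these logarithmic factors
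\[
\cT^*\ \asymp\ \frac{L\Delta}{\eps^2}\left[\frac1{n^2}\sum_{i,j=1}^n\tau(i,j)+\frac1n\sum_{i=1}^nh_i
+\frac{\sigma^2}{n\eps^2}\Bigl(\frac1n\sum_{i=1}^n\sqrt{h_i}\Bigr)^2\right].
\]
\end{theorem}

\begin{remark}\label{rem:max}
The heterogeneous rates of \cite{tr,tyurin} contain the largest delay or the smallest cut, the largest $h_i$, and the arithmetic mean of the $h_i$ in the noise term. Each of these can exceed its counterpart above by a factor of order $n$. There is no contradiction, because those works assume only that $f$ is smooth. Assumption~\ref{ass:1} is the one used in \cite{lu,yuan}. Under the weaker assumption, with $\zeta=\infty$, our construction gives the bound $\Omega(N\max_{i,j}\tau(i,j))$ for all algorithms, with no logarithmic loss (Appendix~\ref{app:finish}).
\end{remark}

\subsubsection{Optimal Time for IID Data}

When $\zeta=0$, any set of workers can train the model. Define
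\[
\Giid=\min\Bigl\{t>0:\ \max_{o\in[n]}\ \sum_{i\in[n]:\,\tau(o,i)\le t}\lfloor t/h_i\rfloor\ \ge\ \max\{1,\sigma^2/\eps^2\}\Bigr\}.
\]

\begin{theorem}\label{thm:iid}
There are absolute constants $c,C>0$ such that, on every network, if $\zeta=0$, $N\ge C\lambda$ and \eqref{eq:dim} holds, then
\[
\frac{c}{\lambda^3}\,N\,\Giid\ \le\ \cT^*\ \le\ C\log(ndN)\,N\,\Giid .
\]
The lower bound holds even when all workers have the same loss and the same data distribution.
\end{theorem}

\begin{remark}
The quantity $\Giid$ has the form of the equilibrium time of \cite{tr}, with delays replaced by transfer times. When latencies are negligible, $\tau(i,j)$ is $d$ divided by the minimum $i$--$j$ cut, and the balls of $\tau$ are the Gomory--Hu components used in \cite{tyurin}. So the rate found there cannot be improved beyond logarithms by any compressor or any algorithm. The factor $\log(ndN)$ in our upper bounds is the number of bits sent per coordinate.
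\end{remark}

\section{Evaluation}\label{sec:eval}

We evaluate the formulas on specific networks; no experiments are reported. Let $\dist_\ell$ be the latency distance, and let $\operatorname{cut}(i,j)$ be the least total bandwidth of an $i$--$j$ cut. If the bandwidths admit an $i$--$j$ flow of value $\varphi$ on paths of latency at most $\ell^*$, then
\begin{equation}\label{eq:est}
\max\{\dist_\ell(i,j),\ d/\operatorname{cut}(i,j)\}\ \le\ \tau(i,j)\ \le\ \ell^*+d/\varphi .
\end{equation}
For the left side, take $\phi=\dist_\ell(i,\cdot)$ or a multiple of the indicator of a cut. For the right side, summing along the paths gives $\cE(\phi)\ge\varphi\,(\phi(j)-\phi(i)-\ell^*)$.

\begin{table}[h]
\centering
\caption{Orders of the transfer times, from \eqref{eq:est}, when all links have latency $\ell$ and bandwidth $b$.}
\label{tab:ex}
\smallskip
\begin{tabular}{lcc}
\toprule
Network & Average of $\tau$ & Maximum of $\tau$\\
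\midrule
Ring & $n\ell+d/b$ & $n\ell+d/b$\\
Square torus & $\sqrt n\,\ell+d/b$ & $\sqrt n\,\ell+d/b$\\
Star & $\ell+d/b$ & $\ell+d/b$\\
Full mesh & $\ell+d/(nb)$ & $\ell+d/(nb)$\\
Full mesh with one pendant worker & $\ell+d/(nb)$ & $\ell+d/b$\\
\bottomrule
\end{tabular}
\end{table}

\para{Effect of a bottleneck.}
In the last row of Table~\ref{tab:ex}, one worker hangs on a single link. This lowers the minimum cut by a factor of order $n$. The average transfer time keeps its order, although the data of that worker cannot be ignored.

\para{Interaction of latency and bandwidth.}
Join two workers by two links, with $(\ell_e,b_e)=(1,1)$ and $(\ell_e,b_e)=(d,d)$. The latency distance is $1$, and $d/\operatorname{cut}<1$. However, $\phi=(0,d)$ is admissible, so $\tau(1,2)\ge d$.

\para{Effect of a slow worker.}
Let one worker have computation time $H\ge1$ and all others time $1$. The noise term in Theorem~\ref{thm:het} then has order $(1+H/n^2)\,\sigma^2/(n\eps^2)$. With the arithmetic mean of the $h_i$, the first factor would be $1+H/n$.

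\section{Conclusion}

For smooth non-convex training, the topology, latencies and bandwidths of a network matter only through the transfer-time metric, up to logarithmic factors. Heterogeneous data make its average decisive, and IID data make its best ball decisive. We have not determined the logarithmic factors. The range $0<\zeta<C\eps$, dimensions below \eqref{eq:dim}, and directed or time-varying links are also not covered. Finally, \alg{} needs to know the network.

\appendix

\section{Prerequisite}

We extend the transfer time to several sources. For $S\subseteq[n]$ let
\[
\tau(S,i)=\sup\{\phi(i):\ \phi\text{ admissible},\ \phi\le0\text{ on }S\}.
\]
This is non-increasing in $S$, and $\tau(\emptyset,i)=\infty$. For non-empty $S$ the supremum is attained, because we may replace $\phi$ by $\phi_+$ and the network is connected. We also use the following facts.

\begin{itemize}
\item \textbf{Fact 1.} The function $\cE$ is even and convex, and $\cE(0)=0$. Hence $\cE(a\phi)\le a\,\cE(\phi)$ for $0\le a\le1$. Adding a constant to $\phi$ does not change $\cE$, and clipping $\phi$ to an interval does not increase it.

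\item \textbf{Fact 2} (linear multicast \cite{acly,lyc,jaggi})\textbf{.} Consider a directed acyclic multigraph in which each arc carries one element of a finite field $\mathbb F$. Suppose there are one source and fewer than $|\mathbb F|$ sinks, and every cut between the source and a sink has at least $d$ arcs. Then there are linear maps at the vertices by which every sink recovers an arbitrary vector of $\mathbb F^d$ held by the source.

\item \textbf{Fact 3.} If $v$ is uniform on $\{\pm p^{-1/2}\}^p$ and $y$ is fixed, then $\Pr[\|y-v\|^2\le1/2]\le\exp(-p/4)$. Indeed, the event implies $y\neq0$ and $\langle y/\|y\|,v\rangle\ge2^{-1/2}$, and Hoeffding's inequality applies.

\item \textbf{Fact 4.} A simple graph with $s$ vertices, $1\le s\le n$, and at least $2s$ edges has a cycle of length at most $2\lambda$. Indeed, repeatedly deleting vertices of degree at most $2$ leaves a non-empty graph of minimum degree at least $3$. Without such a cycle, its balls of radius $\lambda$ would have more than $2^\lambda\ge n$ vertices.

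\item \textbf{Fact 5} (see \cite{cm})\textbf{.} If $\nabla f$ is $L$-Lipschitz and $x'=x-\eta y/\|y\|$, with $0/0=0$, then
\[
f(x')\le f(x)-\eta\|\nabla f(x)\|+2\eta\|y-\nabla f(x)\|+L\eta^2/2 .
\]
This follows from $\langle g,y/\|y\|\rangle\ge\|g\|-2\|y-g\|$.
\end{itemize}

\section{Proof of the Upper Bounds}\label{app:upper}

\begin{lemma}[Broadcast and summation]\label{lem:code}
Let $P>n$ be prime. Let $R\ge1$ be an integer with $\tau(o,i)\le R$ for all $i\in S\subseteq[n]$. Suppose each link carries $b_e$ elements of $\mathbb F_P$ per time unit. Then in time $R$ the worker $o$ can send a vector of $\mathbb F_P^d$ to all members of $S$. In time $R$ it can also obtain the sum of vectors of $\mathbb F_P^d$ held by the members of $S$.
\end{lemma}

\begin{proof}
Form the acyclic graph on $V\times\{0,\dots,R\}$ with $d$ memory arcs from $(u,s)$ to $(u,s+1)$, and with $b_e$ arcs from $(u,s)$ to $(v,s+\ell_e)$ for each orientation of each link $e=\{u,v\}$. Consider a cut between $(o,0)$ and $(i,R)$, where $i\in S$. If it contains a memory arc, it has at least $d$ arcs. Otherwise its source side is $\{(u,s):s\ge\phi(u)\}$ for some $\phi:V\to\{0,\dots,R+1\}$ with $\phi(o)=0$ and $\phi(i)=R+1$. The cut then has exactly $\cE(\phi)$ arcs, and $\cE(\phi)>d$ because $R+1>\tau(o,i)$. Fact 2 gives a linear circuit for the map $g\mapsto(g,\dots,g)$.

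Now reverse all arcs and transpose all local maps, as in \cite{rai}. The new circuit computes the transposed map $(g_i)_{i\in S}\mapsto\sum_ig_i$. Since links are undirected, the substitution $s\mapsto R-s$ identifies the reversed graph with the original one.
\end{proof}

Assume $N\ge1$. Let $P$ be the least prime with $P\ge1000nN\sqrt d$, and let $w=\lceil\log_2P\rceil=O(\log(ndN))$. If there are at most $J$ tiers, a frame has length $\Phi=Jw$. In one frame a link carries $b_e$ field elements for each tier. Those sent in frame $s$ arrive by time $(s+1)\Phi-1+\ell_e\le(s+\ell_e)\Phi$. So all tiers can apply Lemma~\ref{lem:code} simultaneously, with frames as time units. If the team is $\{o\}$, nothing is sent and any $\Phi>0$ can be used.

\begin{proposition}\label{prop:upper}
Let the weights $\pi_i>0$, $i\in S$, sum to one. Suppose that $R_i\ge\max\{1,\tau(o,i),B_ih_i/\Phi\}$ and
\begin{equation}\label{eq:team}
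\sup_x\Bigl\|\sum_{i\in S}\pi_i\nabla f_i(x)-\nabla f(x)\Bigr\|\le\frac\eps{50},
\qquad
\sum_{i\in S}\frac{\pi_i^2\sigma^2}{B_i}\le\frac{\eps^2}{2500}.
\end{equation}
Put $\bar R=\sum_i\pi_iR_i$, $\eta=\eps/(300L\bar R)$, $\nu=\eps/(50\sqrt d)$ and $M=\lceil600N\bar R\rceil$. Then \alg{} achieves $\E\|\nabla f(\hat x)\|\le\eps$ in time $\Phi\,(3\max_iR_i+M)$.
\end{proposition}

\begin{proof}
All iterates satisfy $\|x_s\|\le\eta M\le3N\eps/L$. Hence a rounded model, in grid units, has coordinates smaller than $P/2$ in absolute value, and it is transmitted exactly. Also $\|\nabla f(x_s)\|\le\sqrt{2L\Delta}+3N\eps\le5N\eps$.

Fix a frame $s\ge s_1$. Let $g_i$ be the batch mean of worker $i$ in use at that frame, let $\tilde x_i$ be the point where it was computed, and let $Y=\sum_i\operatorname{round}(n\pi_ig_i/\nu)\in\mathbb Z^d$. The vector $\nu Y/n$ differs from $\nabla f(x_s)$ by four errors.
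\begin{itemize}
\item Rounding the models and the messages contributes at most $\nu\sqrt d=\eps/50$.
\item The model used by worker $i$ is at most $6R_i$ frames old. This contributes at most $6L\eta\bar R=\eps/50$.
\item The choice of weights contributes at most $\eps/50$.
\item The sampling errors $g_i-\nabla f_i(\tilde x_i)$ are uncorrelated. Indeed, the schedule is deterministic, and if the cycle of $j$ starts no earlier than that of $i\ne j$, then the samples of $j$ are independent of $(\tilde x_i,g_i,\tilde x_j)$. By \eqref{eq:team}, their weighted sum has expected norm at most $\eps/50$.
\end{itemize}

The coordinates of $G=n\nabla f(x_s)/\nu$ are at most $P/4$ in absolute value. If $\hat Y_l\ne Y_l$ for a coordinate $l$, then $|Y_l-G_l|\ge P/4$, while $|\hat Y_l-G_l|\le3P/4$. Thus $\|\hat Y-G\|\le3\|Y-G\|$ always, and $\E\|y_s-\nabla f(x_s)\|\le12\eps/50$. Summing Fact 5 over the $M$ steps gives
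\[
\E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta M}+\frac{24\eps}{50}+\frac{L\eta}2
\le\frac\eps2+\frac{24\eps}{50}+\frac\eps{600}<\eps. \qedhere
\]
\end{proof}

\para{Upper bound in Theorem~\ref{thm:het}.}
Let $\delta=10^{-4}\eps^2/\zeta^2<1/2$, and let $S$ attain $\Gamma_\delta$. Then $|S|>n/2$, so $|S|\ge2$. Put $\pi_i=1/|S|$. The vectors $\nabla f_i-\nabla f$ sum to zero over $[n]$. By the Cauchy--Schwarz inequality on the complement of $S$, the first quantity in \eqref{eq:team} is at most $\zeta\sqrt{n(n-|S|)}/|S|\le\eps/50$. For $\zeta=\infty$ we have $S=[n]$ and it is zero.

Let $a$ be the mean of $\sqrt{h_i}$ over $S$. The second condition in \eqref{eq:team} holds for
\[
B_i=\max\Bigl\{1,\Bigl\lceil\frac{2500\,\sigma^2a}{|S|\,\eps^2\sqrt{h_i}}\Bigr\rceil\Bigr\},
\]
and the mean of $B_ih_i$ is $O(\Gamma(S))$. Choose $o\in S$ minimizing $\sum_{i\in S}\tau(o,i)$, and take $J=\lambda+1$. Let $r_i=1+\tau(o,i)+B_ih_i/\Phi$, with mean $\bar r$. Since $\Gamma(S)\ge1/2$, we have $\bar r=O(\Gamma(S))$.

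Let $R_i$ be the least power of two that is at least $\max\{r_i,\bar r\}$. As $r_i\le n\bar r$, there are at most $J$ tiers. Moreover $\bar R\le4\bar r$ and $\max_iR_i\le n\bar R\le N\bar R$. Proposition~\ref{prop:upper} gives time $O(JwN\Gamma(S))$. \qed

\para{Upper bound in Theorem~\ref{thm:iid}.}
Let $t=\Giid$, and let $o$ attain the maximum in its definition. Take $S=\{i:\tau(o,i)\le t,\ h_i\le t\}$, $B_i=2500\lfloor t/h_i\rfloor$ and $\pi_i=B_i/\sum_jB_j$. Then \eqref{eq:team} holds. If $t\ge1$, use one tier with $R_i=\lceil2500t\rceil$. If $t<1$, then $S=\{o\}$, and we use $R_o=1$ and $\Phi=2500t$. In both cases the time is $O(wNt)$. \qed

\section{Two Lemmas on Networks}

The time $\tau(S,i)$ can be much smaller than $\min_{j\in S}\tau(j,i)$, since different sources can send different parts of a vector. The lower bounds involve $\tau(S,i)$, whereas the theorems involve pairs of workers. The next two lemmas connect them.

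Define $\ecc(i)=\max\{\tau(A,i):A\subseteq[n],\ |A|\ge n/2\}$. Let $E_1\ge\dots\ge E_n\ge1$ be these numbers in decreasing order. The first proof applies region growing~\cite{awerbuch} to level sets of admissible functions.

\begin{lemma}[Two distant groups]\label{lem:groups}
For all workers $i,j$ we have $\tau(i,j)\le\ecc(i)+\ecc(j)$. For each $s\in[n]$ there are $A,B\subseteq[n]$, both of size at least $s/8$, such that $\tau(A,i)\ge E_s/(\lambda+1)$ for every $i\in B$.
\end{lemma}

\begin{proof}
Let $\phi$ be admissible, and let $a$ be a median of its values on the workers. Both $\phi-a$ and $a-\phi$ are admissible, and each is non-positive on at least $n/2$ workers. So $\phi(j)-a\le\ecc(j)$ and $a-\phi(i)\le\ecc(i)$. This proves the first claim.

Put $R=E_s/(\lambda+1)$. Start with $A=[n]$ and $B=\emptyset$, and repeat the following step while $n-|A|<s/4$. Pick $j\in A$ with $\ecc(j)\ge E_s$. Pick an admissible $\phi$ with $\phi(j)\ge E_s$ that is non-positive on at least $n/2$ workers. The nested sets
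\[
Z_l=\{i\in A:\phi(i)\ge E_s-lR\},\qquad l=0,\dots,\lambda,
\]
have sizes between $1$ and $n/2$. Hence $|Z_{l+1}|\le2|Z_l|$ for some $l<\lambda$. Add $Z_l$ to $B$ and remove $Z_{l+1}$ from $A$.

From then on, $\phi<E_s-(l+1)R$ on $A$, so $\tau(A,i)\ge R$ for all $i\in Z_l$. When the process stops, the number of removed workers lies between $s/4$ and $s/4+n/2$, and at least half of them are in $B$. Thus $|B|\ge s/8$ and $|A|\ge n/4$.
\end{proof}

The second proof uses a girth argument of the kind known from greedy spanners~\cite{spanner}.

\begin{lemma}[Few sources reach few balls]\label{lem:cover}
For $S\subseteq[n]$ and $R>0$, the set $U=\{i\in[n]:\tau(S,i)\le R\}$ is covered by at most $2|S|$ closed $\tau$-balls of radius $20\lambda R$ centered at workers.
\end{lemma}

\begin{proof}
We may assume $S\ne\emptyset$. Put $D=5R$. Let $X\subseteq U$ be a maximal set whose pairwise transfer times exceed $4\lambda D$. It suffices to show $|X|\le2|S|$.

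Give each link the length $\ell_e$. While two distinct points $i,j\in X$ have shortest-path distance at most $2D$, \emph{process} this pair: take an admissible $\phi$ with $\phi(j)-\phi(i)>4\lambda D$, and lengthen each link $e=\{u,v\}$ by $(|\phi(u)-\phi(v)|-\ell_e)_+$. Afterwards the distance between $i$ and $j$ exceeds $4\lambda D$. Distances never decrease, so no pair is processed twice.

Suppose the processed pairs contain a cycle of length at most $2\lambda$. Consider the moment just after its earliest pair was processed. The other pairs of the cycle are processed later, so at this moment they have distance at most $2D$. The earliest pair therefore has distance less than $4\lambda D$, a contradiction. By Fact 4, fewer than $2|X|$ pairs are processed. So the final lengths $\ell_e+a_e$ satisfy $\sum_eb_ea_e\le2|X|d$.

Let $\dist$ be the final distance, and put $\psi_i=(D-\dist(i,\cdot))_+$ for $i\in X$. The points of $X$ are more than $2D$ apart, so these functions have disjoint supports. For each link $e=\{u,v\}$,
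\[
\sum_{i\in X}|\psi_i(u)-\psi_i(v)|\le\ell_e+a_e .
\]
This is clear if at most one support meets $e$. If $u$ and $v$ lie in the supports of $\psi_i$ and $\psi_j$ with $i\neq j$, the sum is $2D-\dist(i,u)-\dist(j,v)$, and the bound follows from $\dist(i,j)>2D$.

It follows that $\sum_i\cE(\psi_i)\le\sum_eb_ea_e\le2|X|d$. So $\psi_i/4$ is admissible for at least half of the $i\in X$. The support of each such $\psi_i$ meets $S$, since otherwise $\tau(S,i)\ge D/4>R$. The supports are disjoint, so $|X|/2\le|S|$.
\end{proof}

\section{Proof of the Lower Bounds}

\para{Proof sketch.}
We start from the chain principle of Carmon et al.~\cite{carmon} and the Bernoulli masking of Arjevani et al.~\cite{arjevani}. If a chain with $T$ stages gives each stage its own coordinates, a stage occupies only $d/T$ of them. We instead let all stages reuse the same long registers, and we record each completed stage by a short key. A stage can be completed only after long secret vectors have passed between workers. A cut that moves through the network over time, as in \cite{hwz}, bounds how fast this can happen.

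\subsection{The Hard Objective}

Let $m,T,p,k$ be positive integers with $2mp+Tk\le d$. Ignoring unused coordinates, write
\[
x=(y_1,\dots,y_{2m},\sqrt m\,z_1,\dots,\sqrt m\,z_T),\qquad y_j\in\R^p,\quad z_t\in\R^k .
\]
The \emph{secrets} are unit vectors $v_{t,j}\in\R^p$ and $u_t\in\R^k$, for $t\in[T]$ and $j\in[2m]$. We call $u_t$ the \emph{key} of stage $t$. Fix a smooth non-increasing $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Define
\begin{gather*}
\alpha_{t,j}=\|y_j-v_{t,j}\|^2,\qquad \gamma_{t,j}=\chi(\alpha_{t,j}),\qquad \gamma_{t,0}=1,\\
\beta_t=\|z_t-u_t\|^2,\qquad \mu_t=1-\chi(\beta_t),\qquad
A_t=\chi\Bigl(\sum_{s<t}\mu_s^2\Bigr)\chi(1-\mu_t).
\end{gather*}
We say that $x$ \emph{hits} $v_{t,j}$ if $\alpha_{t,j}\le1/2$, and that it hits $u_t$ if $\beta_t\le1/2$. Stage $t$ is \emph{active} at $x$ if $\mu_t\ge3/4$ and $\sum_{s<t}\mu_s^2\le1/4$. The active sets of the stages are closed and pairwise disjoint, and $A_t$ vanishes outside that of stage $t$. If a stage $t>1$ is active at $x$, then $x$ hits $u_{t-1}$.

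Let $\kappa(y)=\frac12(\|y\|-1)_+^2$, which is convex and has a $1$-Lipschitz gradient. With $\Lambda=\exp(1/4)(1+3\|\chi'\|_\infty^2)$, set
\begin{align*}
H_j&=\sum_tA_t\,\gamma_{t,j-1}\exp(-\alpha_{t,j})\qquad(1\le j\le2m),\\
H_0&=\sum_tA_t\exp(-\beta_t)\sum_{j=m+1}^{2m}\gamma_{t,j}+\Lambda m\sum_t\exp(-\beta_t)\,\chi(\beta_t/2).
\end{align*}
Take weights $\omega_{ij}\ge0$ with $\frac1n\sum_i\omega_{ij}=1$ for each $j\in[2m]$, and let $\bar\omega=\max_{i,j}\omega_{ij}$. For independent Bernoulli variables $\xi_1,\dots,\xi_{2m}$ of mean $q\in(0,1]$, called \emph{coins}, define
\[
\Psi_i(x,\xi)=\sum_j\kappa(y_j)+m\sum_t\kappa(z_t)-H_0-\sum_{j=1}^{2m}\frac{\omega_{ij}\xi_j}{q}H_j .
\]
Write $\Psi_i(x)=\E\Psi_i(x,\xi)$ and $\Psi=\frac1n\sum_i\Psi_i$. The function $\Psi$ does not depend on the weights.

\begin{lemma}[Regularity and stationary points]\label{lem:hard}
There are absolute constants $0<c_0\le1\le C_0$ such that, for all secrets:
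\begin{enumerate}
\item[(a)] $\nabla\Psi_i$ is $C_0\bar\omega$-Lipschitz, and $\Psi(0)-\inf\Psi\le C_0mT$;
\item[(b)] the variance of $\nabla\Psi_i(x,\xi)$ is at most $C_0m\bar\omega^2(1-q)/q$, and $\frac1n\sum_i\|\nabla\Psi_i-\nabla\Psi\|^2\le C_0m^2(\bar\omega-1)$;
\item[(c)] $\|\nabla\Psi(x)\|\ge c_0$ unless $x$ hits every key.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Say that a function of $x$ has \emph{size} $(a,a',a'')$ if its value, gradient and Hessian are bounded by absolute multiples of these numbers. The functions $\gamma_{t,j}$ and $\exp(-\alpha_{t,j})$ have size $(1,1,1)$. The functions $\mu_t$, $\exp(-\beta_t)$ and $\chi(\beta_t/2)$ have size $(1,m^{-1/2},m^{-1})$, because of the scaling of $z_t$. So does $A_t$. Indeed, $\Sigma=\sum_{s<t}\mu_s^2$ has a block-diagonal Hessian of norm $O(1/m)$ and a gradient of norm $O(\sqrt{\Sigma/m})$, and only the region $\Sigma\le1/4$ matters.

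In $-\Psi_i$, the factor multiplying $A_t$ is
\[
W_{i,t}=\sum_{j=1}^{2m}\omega_{ij}\gamma_{t,j-1}\exp(-\alpha_{t,j})+\exp(-\beta_t)\sum_{j>m}\gamma_{t,j}.
\]
The two sums have block-tridiagonal and block-diagonal Hessians. By the product rule, $W_{i,t}$ has size $(\bar\omega m,\bar\omega\sqrt m,\bar\omega)$, and the Hessian of $A_tW_{i,t}$ is $O(\bar\omega)$. Near any point, at most one of these products is non-zero. The remaining terms of $\Psi_i$ are separable over the blocks and have $O(1)$-Lipschitz gradients. Finally, $\Psi(0)\le0$ and $\Psi\ge-3m-\Lambda mT$.

(b) The same estimates give $\|\nabla H_j\|=O(1)$ for $j\ge1$. The first claim follows from the independence of the coins. The second follows from the Cauchy--Schwarz inequality and $\frac1n\sum_i(\omega_{ij}-1)^2\le\bar\omega-1$.

(c) Let $v$ be a unit vector, $\varrho=\|y-v\|\ge8^{-1/2}$ and $a\ge\exp(-\varrho^2)$. Convexity gives $\langle\nabla\kappa(y),y-v\rangle\ge\kappa(y)\ge\frac12(\varrho-2)_+^2$. Hence
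\begin{equation}\label{eq:pull}
\|\nabla\kappa(y)+2a(y-v)\|\ \ge\ \frac{(\varrho-2)_+^2}{2\varrho}+2\varrho\exp(-\varrho^2)\ \ge\ c_0
\end{equation}
for an absolute constant $c_0>0$.

Regard $H=\sum_{j=0}^{2m}H_j$ as a function of the variables $\alpha_{t,j}$ and $\beta_t$. All factors in $H$ are non-negative. All are non-increasing in these variables, except $\chi(1-\mu_t)$, whose derivative in $\beta_t$ is at most $\|\chi'\|_\infty^2$. That factor multiplies a quantity of at most $3m$.

Suppose $x$ misses a key, and let $t$ be the first index with $\beta_t>1/8$. If $\beta_t\le1/4$, the choice of $\Lambda$ gives $-\partial H/\partial\beta_t\ge m$. The gradient of $\Psi$ in the block $\sqrt m\,z_t$ is
\[
\sqrt m\,\bigl[\nabla\kappa(z_t)+2a(z_t-u_t)\bigr],\qquad a=-\frac1m\frac{\partial H}{\partial\beta_t},
\]
so \eqref{eq:pull} applies.

If $\beta_t>1/4$, then near $x$ we have $A_t=1$ and $A_s=0$ for $s\ne t$. If some $\alpha_{t,j}$ exceeds $1/8$, take the first such $j$. Then $\gamma_{t,j-1}=1$, so $-\partial H/\partial\alpha_{t,j}\ge\exp(-\alpha_{t,j})$, and \eqref{eq:pull} applies to the block $y_j$. Otherwise all $\gamma_{t,j}$ equal $1$, so $-\partial H/\partial\beta_t\ge m\exp(-\beta_t)$, and \eqref{eq:pull} applies to the block of $z_t$.
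\end{proof}

To \emph{erase} a secret means to replace its variable $\alpha_{t,j}$ or $\beta_t$ by $+\infty$ in all the definitions above. The erased function does not depend on that secret. The formulas give three properties of the answer $\nabla\Psi_i(x,\xi)$. In each case, the function is unchanged on a neighborhood of $x$.
\begin{enumerate}
\item[(P1)] If stage $t$ is not active at $x$, erasing any $v_{t,j}$ leaves the answer unchanged.
\item[(P2)] If $x$ does not hit $v_{t,j}$, erasing $v_{t,j}$ leaves the answer unchanged unless all of the following hold: stage $t$ is active, $\omega_{ij}\xi_j>0$, and either $j=1$ or $x$ hits $v_{t,j-1}$.
\item[(P3)] Suppose $x$ does not hit $u_t$. Suppose also that stage $t$ is not active, or that $x$ hits no $v_{t,j}$ with $j>m$. Then erasing $u_t$ changes neither the answer nor the active stage.
\end{enumerate}

\subsection{Every Stage Takes Time}

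Let $C_1=9C_0^2/c_0^2$. Fix $m$, the weights $\omega_{ij}$ and a real number $r>0$. Put
\[
q=\min\{1,\ C_1m\bar\omega^2\eps^2/\sigma^2\},
\]
with $q=1$ if $\sigma=0$. Give each pair $(i,j)$ its own $\lfloor r/h_i\rfloor$ independent coins of mean $q$. Call the pair \emph{lucky} if $\omega_{ij}>0$ and one of these coins equals $1$. Define $U_0=[n]$ and, for $j\in[2m]$,
\begin{equation}\label{eq:sets}
S_j=\{i\in U_{j-1}:(i,j)\text{ is lucky}\},\qquad
U_j=\{i\in[n]:\tau(S_j,i)\le128mr\}.
\end{equation}
Informally, $S_j$ contains the workers that can discover the $j$-th secret of a stage within time $r$, and $U_j$ contains those that can be told it.

\begin{proposition}\label{prop:lower}
Suppose that
\[
N\ge C_1m\bar\omega,\qquad \zeta^2\ge C_1m^2(\bar\omega-1)\eps^2,\qquad \Pr[S_{m+1}\ne\emptyset]\le1/8 .
\]
Suppose a successful algorithm has running time $\cT$ with $d\ge C_2N\log(nN(1+\cT/h_{\min}))$, where $C_2$ is a sufficiently large absolute constant. Then $\cT\ge Nr/(4C_1m\bar\omega)$.
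\end{proposition}

\begin{proof}
\emph{Step 1: the instance.}
Let $T=\lfloor N/(C_1m\bar\omega)\rfloor\ge1$, $p=\lfloor d/(4m)\rfloor$ and $k=\lfloor d/(2T)\rfloor$. With $a=3\eps/c_0$ and $L'=L/(C_0\bar\omega)$, define
\[
F_i(x,\xi)=\frac{a^2}{L'}\,\Psi_i(L'x/a,\xi).
\]
By Lemma~\ref{lem:hard}, Assumptions~\ref{ass:1} and~\ref{ass:2} hold. From now on we identify a point $x$ with $L'x/a$. Then $\|\nabla f\|\ge3\eps$ at every point that misses a key.

Draw the secrets independently and uniformly from $\{\pm p^{-1/2}\}^p$ and $\{\pm k^{-1/2}\}^k$. Assume $\cT<Tr/2$. We show that $\hat x$ misses a key with probability at least $1/2$. Then $\E\|\nabla f(\hat x)\|\ge3\eps/2$ for some fixed choice of secrets. This is a contradiction, and the proposition follows.

Count the output as one more query, started at time $\cT$ and made by no worker. There are at most $Q=2n(1+\cT/h_{\min})$ queries. Since $m,T\le N$, the assumption on $d$ gives
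\begin{equation}\label{eq:small}
p\ge d/(8m),\qquad TQ\exp(-k/4)\le1/8,\qquad 2mnQ\exp(-p/8)\le1/16 .
\end{equation}

Draw all coins in advance, with a separate sequence of coin vectors for each worker and each stage. The $s$-th query of worker $i$ at which stage $t$ is active uses the $s$-th vector of the corresponding sequence. Queries with no active stage need no coins. The oracle then has the correct law. For each stage, the first $\lfloor r/h_i\rfloor$ vectors of each worker $i$ define sets $S_j,U_j$ as in \eqref{eq:sets}. These sets are independent of the secrets.

Let $\theta_0=0$. Let $\theta_t$ be the earliest starting time of a query that hits $u_t$, or $\infty$ if there is none. Every query at which stage $t$ is active starts at time $\theta_{t-1}$ or later.

\smallskip\emph{Step 2: keys are not guessed.}
Run the algorithm with $u_t$ erased, using the same seed and coins. Let $\mathcal G_t$ be the event that a query of this run hits $u_t$, and let $\mathcal G=\bigcup_t\mathcal G_t$. The run is independent of $u_t$, so $\Pr[\mathcal G]\le1/8$ by Fact 3 and \eqref{eq:small}.

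If $\theta_t<\theta_{t-1}$, then (P3) applies to all queries started before $\theta_t$. The first query that hits $u_t$ is then also made in the erased run, and $\mathcal G_t$ occurs. Outside $\mathcal G$ we therefore have $\theta_0\le\theta_1\le\dots\le\theta_T$.

\smallskip\emph{Step 3: a fast stage requires a violation.}
Call stage $t$ \emph{fast} if $\theta_{t-1}<\infty$ and $\theta_t<\theta_{t-1}+r$. Fix $t$, and suppose $\theta_{t-1}<\infty$. A \emph{violation} is a query started before $\theta_{t-1}+r$ of one of two kinds:
\begin{itemize}
\item it hits $u_t$; or
\item it is made by a worker $i\notin U_j$ and hits $v_{t,j}$, in which case it has \emph{type} $(i,j)$.
\end{itemize}
A fast stage has a violation. Suppose $S_{m+1}=\emptyset$, so that $U_j=\emptyset$ for all $j>m$. Then (P3) applies to all queries started before an earliest violation. If that violation hits $u_t$, then $\mathcal G_t$ occurs. So, outside $\mathcal G$, a fast stage has either $S_{m+1}\neq\emptyset$ or an earliest violation of some type $(i,j)$.

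\smallskip\emph{Step 4: the moving cut.}
We bound the probability of an earliest violation of type $(i,j)$. Condition on the seed, all coins and all secrets except $v=v_{t,j}$. This fixes the sets in \eqref{eq:sets}. By (P1), it also fixes $\theta=\theta_{t-1}$. We may assume $\theta<\infty$ and $i\notin U_j$.

Since $\tau(S_j,i)>128mr$, we can clip and rescale an admissible function to obtain $\phi:V\to[0,r]$ with
\[
\phi=0\text{ on }S_j,\qquad\phi(i)=r,\qquad\cE(2\phi)\le d/(64m)\le p/8 .
\]
Call a node $o$ \emph{early} at the times before $\theta+\phi(o)$. A bit is \emph{crossing} if its sender is no longer early when it is sent and its receiver is still early when it arrives. On a link $e$ from $o$ to $o'$, such bits are sent at the integer times in
\[
[\theta+\phi(o),\ \theta+\phi(o')-\ell_e).
\]
Put $g=\phi(o')-\phi(o)$. There are no such times if $g\le\ell_e$. Otherwise $g>1$, and there are at most $g-\ell_e+1\le2g-\ell_e$ of them. Hence the crossing bits occupy at most $\cE(2\phi)\le p/8$ positions, and these positions do not depend on $v$.

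For each assignment of values to the crossing bits, simulate all nodes for as long as they are early, and answer their queries with $v$ erased. This is well defined, since an early node receives only crossing bits, bits from early nodes and answers to its own queries. Together the simulations produce a list of at most $Q2^{p/8}$ points that does not depend on $v$.

We claim that if an earliest violation has type $(i,j)$, then a point of the list hits $v$. Worker $i$ is early when it makes this violation. So we can let $x^\circ$ be an earliest query of the true run that is made by an early worker and hits $v$. It starts no later than any violation.

Consider an answer that an early worker $i'$ has received by the time $x^\circ$ starts. The corresponding query started strictly earlier, so it does not hit $v$ and is not a violation. Suppose erasing $v$ changes this answer. By (P2), stage $t$ was active, $\omega_{i'j}>0$, and the $j$-th coin was $1$. Moreover $j=1$ or the query hit $v_{t,j-1}$, so $i'\in U_{j-1}$. All queries with stage $t$ active start at $\theta$ or later, and this one finished before $\theta+r$. Its coins are therefore among the first $\lfloor r/h_{i'}\rfloor$ vectors. Hence $i'\in S_j$ and $\phi(i')=0$. But then $i'$ is not early at any time from $\theta$ on, a contradiction.

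So none of these answers is changed by erasing $v$. By induction over time, the simulation with the true crossing bits also makes the query $x^\circ$. This proves the claim. By Fact 3, the probability of an earliest violation of type $(i,j)$ is at most $Q2^{p/8}\exp(-p/4)\le Q\exp(-p/8)$.

\smallskip\emph{Step 5: conclusion.}
There are at most $2mn$ types. By Steps 3 and 4 and \eqref{eq:small}, the probability that stage $t$ is fast and $\mathcal G$ fails is at most $1/8+1/16=3/16$. By Markov's inequality, the probability that $\mathcal G$ fails and more than $T/2$ stages are fast is at most $3/8$. So with probability at least $1/2$, the event $\mathcal G$ fails and at most $T/2$ stages are fast. If $\hat x$ then hit every key, we would have $\theta_0\le\dots\le\theta_T\le\cT$ with at least $T/2$ gaps of length at least $r$. This contradicts $\cT<Tr/2$.
\end{proof}

\subsection{Proof of the Theorems}\label{app:finish}

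Consider a successful algorithm with running time $\cT$. We may assume $\cT\le N\Gamma$, where $\Gamma$ is the quantity in the lower bound being proved. Then \eqref{eq:dim} implies the dimension condition of Proposition~\ref{prop:lower}.

\para{Lower bound in Theorem~\ref{thm:het}.}
Let $\delta=C\eps^2/\zeta^2$, where $C\ge16C_1$ is the constant of the theorem. Then $\delta\le1/2$. Put $s_0=\lfloor\delta n/2\rfloor$ and fix an integer $s$ with $s_0<s\le n$. We apply Proposition~\ref{prop:lower} with $m=1$ and with weights satisfying $\bar\omega\le8n/s$. Its first condition holds because $N\ge Cn$. Its second condition is void if $\zeta=\infty$, and otherwise follows from $\bar\omega\le16/\delta$.

\emph{Communication.} Take $A,B$ from Lemma~\ref{lem:groups}. Let $\omega_{i1}=n/|A|$ on $A$ and $\omega_{i2}=n/|B|$ on $B$, with all other weights zero. Let $r=E_s/(129(\lambda+1))$. Since $S_1\subseteq A$, the set $U_1$ misses $B$, and so $S_2=\emptyset$. Therefore
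\begin{equation}\label{eq:lb1}
\cT\ge cN\,\frac sn\,\frac{E_s}{\lambda}.
\end{equation}

\emph{Computation.} Sort the computation times as $h_{(1)}\ge\dots\ge h_{(n)}$. Let $\omega_{i1}=n/s$ on the $s$ slowest workers and $\omega_{i1}=0$ elsewhere, and let $\omega_{i2}=1$. Then
\[
\Pr[S_2\ne\emptyset]\le\Pr[S_1\ne\emptyset]\le sq\lfloor r/h_{(s)}\rfloor .
\]
This is zero for $r=h_{(s)}/2$. If $\sigma>0$, it is at most $1/8$ for $r=s\sigma^2h_{(s)}/(8C_1n^2\eps^2)$. Therefore
\begin{equation}\label{eq:lb2}
\cT\ge cN\,\frac sn\,h_{(s)},\qquad
\cT\ge cN\,\frac{\sigma^2}{n\eps^2}\Bigl(\frac sn\Bigr)^2h_{(s)} .
\end{equation}

\emph{Summation.} Delete the $s_0$ workers of largest $\ecc$ and the $s_0$ slowest workers. The remaining set $S$ has $|S|\ge(1-\delta)n\ge n/2$. Solve \eqref{eq:lb1} and \eqref{eq:lb2} for $E_s$, $h_{(s)}$ and $\sqrt{h_{(s)}}$, and sum over $s>s_0$. Since $\sum_{s\le n}1/s=O(\lambda)$, we obtain
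\[
\frac1n\sum_{i\in S}\ecc(i)=O\Bigl(\frac{\lambda^2\cT}N\Bigr),\qquad
\frac1n\sum_{i\in S}h_i=O\Bigl(\frac{\lambda\cT}N\Bigr),\qquad
\frac{\sigma^2}{n\eps^2}\Bigl(\frac1n\sum_{i\in S}\sqrt{h_i}\Bigr)^2=O\Bigl(\frac{\lambda^2\cT}N\Bigr).
\]
Together with $\tau(i,j)\le\ecc(i)+\ecc(j)$, this gives $\Gamma_\delta\le\Gamma(S)=O(\lambda^2\cT/N)$. \qed

\para{Lower bound in Theorem~\ref{thm:iid}.}
Take all weights equal to $1$, so that all workers have the same oracle. Let
\[
m=\lambda+3,\qquad t=\Giid/2,\qquad K=\lceil\max\{2560\lambda m,\,4C_1m\}\rceil,\qquad r=t/K .
\]
By Lemma~\ref{lem:cover}, the set $U_j$ is covered by at most $2|S_j|$ balls of radius $20\lambda\cdot128mr\le t$. Since $t<\Giid$, the workers in each of these balls satisfy
\[
\sum_i\lfloor r/h_i\rfloor\le\frac1K\sum_i\lfloor t/h_i\rfloor<\frac{\max\{1,\sigma^2/\eps^2\}}K .
\]
Also $q\max\{1,\sigma^2/\eps^2\}\le C_1m$. The coins with index $j+1$ are independent of $S_j$, so
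\[
\E\bigl[|S_{j+1}|\ \big|\ S_j\bigr]\le2|S_j|\,\frac{C_1m}K\le\frac{|S_j|}2 .
\]
Hence $\Pr[S_{m+1}\ne\emptyset]\le n2^{-m}\le1/8$. Proposition~\ref{prop:lower} gives $\cT\ge Nr/(4C_1m)\ge cN\Giid/\lambda^3$. \qed

\para{The bound in Remark~\ref{rem:max}.}
Suppose that only $\nabla f$ is required to be $L$-Lipschitz, that $\zeta=\infty$ and $N\ge C_1$, and that \eqref{eq:dim} holds with $\Gamma=\max_{i,j}\tau(i,j)$. The gradient of $\Psi$ is $C_0$-Lipschitz for all weights. So in Step 1 we may take $m=1$, $L'=L/C_0$ and $T=\lfloor N/C_1\rfloor$, and the other steps are unchanged. For a pair $i,j$ attaining the maximum, let $\omega_{i1}=\omega_{j2}=n$, with all other weights zero, and let $r=\tau(i,j)/129$. Then $S_2=\emptyset$, and so $\cT\ge Tr/2\ge cN\tau(i,j)$. \qed

\end{document}
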